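# Polynomial Complexity of Convex Quadratic Programming on Classical Manifolds of Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study geodesically convex polynomials in the entries of $X$ and $X^{-1}$ on complete totally geodesic manifolds of $n\times n$ positive definite matrices with the affine-invariant metric. For any points $P,Q$ and $0<\varepsilon<1$, there is a point $X$ within distance $K\log(1/\varepsilon)$ of $P$ such that $f(X)\le\varepsilon f(P)+(1-\varepsilon)f(Q)$ for all convex polynomials $f$ of degree at most $d$. The constant $K$ is explicit and depends only on the manifold and on $d$. For quadratic functions on the classical manifolds, including the whole cone and its unit-determinant slice, $K=O(n^{9/2})$. Combined with a recent Riemannian ellipsoid method, this solves convex quadratically constrained quadratic programs on these manifolds, to error $\varepsilon$ in objective and constraints. The number of real operations is polynomial in the input size and $\log(1/\varepsilon)$, and no radius bound, minimizer or Slater point is assumed. We also identify the convex quadratic forms in $X$ on the cone with self-adjoint positive maps. Finally, we decide in deterministic polynomial time whether a rational map, known to be positive, is rank non-decreasing.

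## 1 Introduction

With the affine-invariant metric, the positive definite matrices form a symmetric space of nonpositive curvature. Its totally geodesic submanifolds include hyperbolic spaces, Siegel spaces and noncompact Grassmannians, see [9]. Geodesically convex functions on these manifolds arise in covariance estimation [20], matrix means [17], operator scaling [1, 7, 8] and computational invariant theory [2, 3].

Ferreira, Németh and Zhu [4, 5] studied the convex quadratic functions on the hyperbolic space. They found that the linear part of such a function need not be convex, and they suggested extending the study to manifolds of matrices. We take up that suggestion and ask whether convex quadratic functions on these manifolds can be minimized efficiently.

The obstacle is to know where to search. The ellipsoid method of Hu and Simchi-Levi [11] minimizes a convex function over a ball of a symmetric space, at a cost polynomial in the radius. One therefore needs a polynomial bound on the distance to an approximate solution. In Euclidean space, effective solution bounds are classical for a convex quadratic function on a polyhedron [13], and Slot, Steurer and Wiedmer [16] extended them to convex polynomial objectives. They fail for convex quadratic constraints, as Khachiyan's system $x_1\ge2$, $x_{i+1}\ge x_i^2$ shows.

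On matrix manifolds, the general bounds known to us concern squared norms along group orbits [1, 2] and their commutative counterparts [18]. The closest result is the noncommutative duality theorem of Bürgisser et al. [2, Sect. 3.4]. For these functions it gives $f(P)-\inf f\le\|\operatorname{grad}f(P)\|/\gamma$, where $\gamma$ is the weight margin of the group action. On every flat, these functions are exponential sums with nonnegative coefficients, and the proofs rely on this. The property already fails for the non-homogeneous functions of [5].

The aim of this paper is to show that convexity alone suffices. Theorem 3.1 gives an inequality of this kind, and a solution bound, for all convex polynomials. For quadratic functions on the classical manifolds of Definition 2.1, the bound is polynomial in the matrix size. This yields Theorem 3.2: convex quadratic programs with any number of convex quadratic constraints can be solved approximately on these manifolds with polynomially many real operations. In degree three the distance can be exponential. The main difficulty is cancellation between large terms of opposite signs, which Lemma 3.2 handles without estimating any coefficient.

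Convex quadratic forms on the cone turn out to be the self-adjoint positive maps, which leads to a second algorithmic result. Gurvits [8] studied when a positive map is rank non-decreasing, and Garg, Gurvits, Oliveira and Wigderson [7] decided this in polynomial time for completely positive maps. Theorem 3.3 does so for all rational positive maps, in the Turing model.

The paper is organized as follows. Section 1.1 fixes notation and records two standard estimates. Section 2 describes the manifolds. Section 3 contains the main results, and Sect. 4 discusses what remains open.

### 1.1 Notation and Basic Results

We write $\mathcal S^n$ for the real symmetric $n\times n$ matrices and $e_i$ for the canonical unit vectors. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, matrix or array. A linear map $\Phi:\mathcal S^n\to\mathcal S^n$ is *positive* if it preserves positive semidefiniteness.

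Let $E$ be a Euclidean space, and let $\Omega\subset E\setminus\{0\}$ be a nonempty finite set with $\Omega=-\Omega$. Denote by $\mathcal E(\Omega)$ the real linear span of the constant functions and the functions $x\mapsto e^{\langle\omega,x\rangle}$, $\omega\in\Omega$. The cardinality of $\Omega$ and its *margin* [2] are

$$m:=|\Omega|,\qquad \gamma:=\min\{\operatorname{dist}(0,\operatorname{conv}\Gamma):\ \emptyset\ne\Gamma\subset\Omega,\ 0\notin\operatorname{conv}\Gamma\}.\tag{1}$$

The first estimate is a form of Hoffman's bound [10].

**Lemma 1.1** *For $x\in E$ and $T>0$, there is $w\in E$ with $\|w\|\le T/\gamma$ such that, for all $\omega\in\Omega$,*

$$|\langle\omega,x-w\rangle|\le|\langle\omega,x\rangle|,\qquad\text{and}\qquad\langle\omega,x-w\rangle=0\ \text{ if }\ |\langle\omega,x\rangle|\le T.\tag{2}$$

*Proof* Put $b_\omega=\langle\omega,x\rangle$ if $|\langle\omega,x\rangle|\le T$, and $b_\omega=\langle\omega,x\rangle-|\langle\omega,x\rangle|$ otherwise. Then $b_\omega\le T$. Since $\Omega=-\Omega$, (2) is equivalent to the system $\langle\omega,w\rangle\ge b_\omega$, $\omega\in\Omega$, which is solved by $w=x$.

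Let $w$ be the solution of least norm, and suppose $w\ne0$. The optimality conditions and Carathéodory's theorem give $w=\sum_{\omega\in\Gamma}\mu_\omega\omega$, where $\mu_\omega>0$, the set $\Gamma$ is linearly independent, and $\langle\omega,w\rangle=b_\omega$ on $\Gamma$. Hence $\|w\|\ge\gamma\sum\mu_\omega$ and $\|w\|^2\le T\sum\mu_\omega$, which gives the bound. ∎

The second estimate follows an argument of [3]. Let $SL_n\times SL_n$ act on arrays $q=(q_{ijkl})$ by

$$(q\cdot(g,h))_{ijkl}=\sum_{a,b,c,d}q_{abcd}\,g_{ai}g_{bj}h_{ck}h_{dl}.$$

**Lemma 1.2** *If $q$ has integer entries, then $\inf\{\|q\cdot(g,h)\|:g,h\in SL_n(\mathbb R)\}$ is either $0$ or at least $n^{-2}$.*

*Proof* Suppose the infimum is positive, and let $q^0$ attain it in the closure of the real orbit. The derivative of $\|q^0\cdot(e^{tA},e^{tB})\|^2$ at $t=0$ vanishes for real traceless $A,B$. It also vanishes for purely imaginary $A,B$, because $q^0$ is real. A critical point of the norm on a complex orbit is a global minimizer [12], so $0$ is not in the closure of the complex orbit of $q^0$. By Hilbert's theorem on the null cone [15], some homogeneous invariant polynomial of degree $D>0$ is nonzero at $q^0$, and hence at $q$.

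By the first fundamental theorem for $SL_n$ [15], the invariants of degree $D$ are spanned by the functions $\langle\mathcal T,q^{\otimes D}\rangle$, where $\mathcal T$ is a product of $4D/n$ Levi-Civita tensors with permuted indices. Such a $\mathcal T$ has integer entries and norm $(n!)^{2D/n}\le n^{2D}$. Choosing one that gives a nonzero value at $q$, we get $1\le n^{2D}\|q\cdot(g,h)\|^D$ for all $g,h$. ∎

## 2 Basic Results About Matrix Manifolds

The geometric facts in this section can be found in [9, Chaps. IV–VI]. Let $\mathbb P^n$ be the cone of positive definite matrices in $\mathcal S^n$, with the Riemannian norm $\|V\|_X=\|X^{-1/2}VX^{-1/2}\|$. Gradients are measured in this norm. The maps $X\mapsto gXg^\top$ with $g$ invertible are isometries, and the geodesics are the curves $t\mapsto ge^{tV}g^\top$ with $V\in\mathcal S^n$. The sectional curvatures lie in $[-1,0]$.

By a *matrix manifold* we mean a set $M=\{e^V:V\in\mathfrak p\}$, where $\mathfrak p\ne\{0\}$ is a subspace of $\mathcal S^n$ closed under the double commutator $[[U,V],W]$. These are the complete connected totally geodesic submanifolds through $I$, and they are symmetric spaces.

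Fix a maximal commuting subspace of $\mathfrak p$. After an orthogonal change of basis, it equals $\{\operatorname{diag}(x):x\in E\}$ for a subspace $E\subset\mathbb R^n$. A *flat* is a map $\iota:E\to M$ of the form

$$\iota(x)=g\,e^{\operatorname{diag}(x)}g^\top.\tag{3}$$

A flat preserves distances and sends lines to geodesics. By Cartan's conjugacy theorem, *for all $P,Q\in M$ there is a flat with $\iota(0)=P$ and $Q\in\iota(E)$*. For $M=\mathbb P^n$ this is simultaneous diagonalization.

**Definition 2.1** A matrix manifold is *classical* if $E$ is defined by a possibly empty set of equations $x_i=\pm x_j$, where $i=j$ is allowed, and possibly also by the equation $x_1+\dots+x_n=0$.

The cone $\mathbb P^n$ and the slice $\mathbb P^n_1=\{X\in\mathbb P^n:\det X=1\}$ are classical. So are the members of all the classical families of irreducible symmetric spaces of noncompact type, in their standard real representations. A block-diagonal product of cones is classical, with or without the single condition $\det X=1$.

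We use the following case of the main theorem of [11]. A *real operation* is an arithmetic operation, a comparison, a square root, or an evaluation of the Riemannian exponential or logarithm of $M$.

**Theorem 2.1** ([11]) *Let $M$ be a matrix manifold of dimension $N\ge2$. Let $F$ be geodesically convex and $\Lambda$-Lipschitz on a closed ball $\mathcal B\subset M$ of radius $r$. Given $\mathcal B$, $\Lambda$ and $\delta\in(0,1)$, a deterministic algorithm finds $X\in\mathcal B$ with $F(X)\le\min_{\mathcal B}F+\delta\Lambda r$. It uses $\operatorname{poly}(N,1+r)\log(2/\delta)$ evaluations of $F$ and of a subgradient, and $O(N^4\log(2N))$ real operations between evaluations.*

## 3 Convex Quadratic Functions on Matrix Manifolds

We begin with the functions to be studied.

**Definition 3.1** A *polynomial of degree at most $d$* on a matrix manifold $M$ is a function given by a real polynomial of total degree at most $d$ in the entries of $X$ and $X^{-1}$. It is *quadratic* if $d=2$. It is *convex* if its composition with every geodesic of $M$ is convex.

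A polynomial $f$ is convex exactly when $f\circ\iota$ is convex for every flat $\iota$. For $d\ge1$, let $\Omega_d$ be the set of nonzero orthogonal projections onto $E$ of the vectors $\alpha\in\mathbb Z^n$ with $\sum|\alpha_i|\le d$. By (3), the entries of $\iota(x)^{\pm1}$ are linear combinations of the functions $e^{\pm x_i}$. Therefore

$$f\circ\iota\in\mathcal E(\Omega_d)\quad\text{for every polynomial $f$ of degree at most $d$.}\tag{4}$$

On the whole cone, the convex quadratic functions that do not involve $X^{-1}$ have a simple description. That positive maps produce convex functions is well known, see [17].

**Proposition 3.1** *Let $n\ge2$, let $\Phi:\mathcal S^n\to\mathcal S^n$ be linear and self-adjoint, and let $B\in\mathcal S^n$ and $c\in\mathbb R$. Then $f(X)=\operatorname{tr}(X\Phi(X))+\operatorname{tr}(BX)+c$ is convex on $\mathbb P^n$ if and only if $\Phi$ is positive and $B$ is positive semidefinite.*

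*Proof* If $g_1,\dots,g_n$ are the columns of $g$ in (3), then

$$f(\iota(x))=\sum_{i,j}a_{ij}e^{x_i+x_j}+\sum_ib_ie^{x_i}+c,\qquad a_{ij}=g_j^\top\Phi(g_ig_i^\top)g_j,\quad b_i=g_i^\top Bg_i.$$

Under the stated conditions all $a_{ij}$ and $b_i$ are nonnegative, so $f$ is convex. Conversely, convexity in $x_1$ gives

$$4a_{11}e^{x_1}+2\sum_{j>1}a_{1j}e^{x_j}+b_1\ge0,\qquad x\in\mathbb R^n.$$

Letting all $x_j\to-\infty$ gives $b_1\ge0$. Letting only $x_2\to+\infty$ gives $a_{12}\ge0$. These inequalities hold for all linearly independent $g_1,g_2$, and by continuity for all $g_1,g_2$. ∎

**Corollary 3.1** *Deciding whether a rational quadratic function is convex on $\mathbb P^n$ is coNP-hard.*

*Proof* It is coNP-hard to decide whether a biquadratic form $q(u,v)=v^\top\Psi(uu^\top)v$ is nonnegative [14]. Consider $\operatorname{tr}(Z_{22}\Psi(Z_{11}))$, where $Z_{11},Z_{22}$ are the diagonal blocks of $Z\in\mathbb P^{2n}$. For $g_1=(u,v)$ and $g_2=(u',v')$, its coefficient $a_{12}$ is $(q(u,v')+q(u',v))/2$. So this function is convex exactly when $q\ge0$. ∎

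Accordingly, convexity will be a promise on the input of our algorithms. On other manifolds, convex quadratic functions can have negative coefficients in (4).

**Example 3.1** On $\mathbb P^n_1$, $n\ge2$, the function $\operatorname{tr}X-n$ is convex and nonnegative. Hence $f(X)=(\operatorname{tr}X-n)^2$ is convex, although on the diagonal flat each $e^{x_i}$ has coefficient $-2n$. For $n=2$, the substitution $X=\left(\begin{smallmatrix}p_3+p_1&p_2\\p_2&p_3-p_1\end{smallmatrix}\right)$ identifies $\mathbb P^2_1$ with the hyperboloid model, up to scale. It gives $f=2(p^\top p-4p_3)+6$, the borderline case of [5, Proposition 3.8].

To treat coefficients of both signs, we first adapt the argument of Turán's first main theorem on power sums [19], allowing a different shift for each exponent.

**Lemma 3.1** *Let $\psi(z)=\sum_{j=1}^kc_je^{\langle\omega_j,z\rangle}$ with $k\ge1$, and let $h_1,\dots,h_k\in E$ satisfy $\langle\omega_j,h_j\rangle\ge4$. Then*

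$$|\psi(0)|\le\frac1{16}\max\Big\{\Big|\psi\Big(\sum_j\nu_jh_j\Big)\Big|:\ \nu\in\mathbb Z_{\ge0}^k,\ \sum_j\nu_j\le2k\Big\}.$$

*Proof* Define commuting operators by $(U_j\chi)(z)=e^{-\langle\omega_j,h_j\rangle}\chi(z+h_j)$. Since $U_j$ fixes the $j$-th term of $\psi$, we have $\prod_j(1-U_j)\psi=0$.

Let $H(u)$ be the sum of all monomials of degree less than $k$ in $u_1,\dots,u_k$. It has $\binom{2k-1}{k}\le4^{k-1}$ terms. It agrees with the power series $\prod_j(1-u_j)^{-1}$ in degrees less than $k$, so

$$H(u)\prod_j(1-u_j)=1-W(u),$$

where every monomial of $W$ has degree between $k$ and $2k-1$. The absolute values of the coefficients of $W$ sum to at most $2^k4^{k-1}$.

Thus $\psi=W(U_1,\dots,U_k)\psi$. At $z=0$, a monomial $u^\nu$ of $W$ contributes its coefficient times $\psi(\sum\nu_jh_j)$ times a positive factor at most $e^{-4k}$. The result follows because $\frac14(8e^{-4})^k\le\frac1{16}$. ∎

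The next lemma is the key step. If every exponential that varies along $y$ varies sufficiently faster along $a$, then a convex exponential sum rises much less along $y$ than along $a$.

**Lemma 3.2** *Let $\phi\in\mathcal E(\Omega)$ be convex. Let $a,y\in E$ satisfy*

$$|\langle\omega,a\rangle|\ge|\langle\omega,y\rangle|+16m\quad\text{for all $\omega\in\Omega$ with }\langle\omega,y\rangle\ne0.\tag{5}$$

*Then, for every $o\in E$,*

$$\phi(o\pm y)-\phi(o)\le\tfrac18\big(\max\{\phi(o+a),\phi(o-a)\}-\phi(o)\big).$$

*Proof* The space $\mathcal E(\Omega)$ is invariant under translations, so we may assume $o=0$ and $\phi(0)=0$. Let

$$R=\{sa+ty:|s|+|t|\le1\},\qquad \mu=\max\{\phi(a),\phi(-a),\phi(y),\phi(-y)\}.$$

Convexity gives $\phi\le\mu$ on $R$ and $\phi(z)\ge-\phi(-z)$. Since $R=-R$, we get $|\phi|\le\mu$ on $R$.

Put $\psi(z)=\phi(z+y)-\phi(z)$. If $\psi\equiv0$, then $\phi(y)=0$. Otherwise $\psi$ is a sum of $k\le m$ exponentials, whose exponents $\omega_j$ satisfy $\langle\omega_j,y\rangle\ne0$. Let $\sigma_j$ be the sign of $\langle\omega_j,a\rangle$, and put

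$$h_j=\frac{\sigma_ja-y}{4k}.$$

By (5), $\langle\omega_j,h_j\rangle\ge4$. Each point $z=\sum\nu_jh_j$ in Lemma 3.1 has the form $sa-ty$ with $|s|\le t\le1/2$. Both $z$ and $z+y=sa+(1-t)y$ lie in $R$, so $|\psi(z)|\le2\mu$. Hence $|\phi(y)|=|\psi(0)|\le\mu/8$.

The same argument with $-y$ gives $|\phi(-y)|\le\mu/8$. If $\mu>0$, it follows that $\mu=\max\{\phi(a),\phi(-a)\}$, and the claim is proved. If $\mu=0$, then $\phi$ vanishes on $R$. ∎

We can now bound the total decrease of a convex exponential sum by its gradient at one point.

**Proposition 3.2** *Let $K=512\,m/\gamma$. Every convex $\phi\in\mathcal E(\Omega)$ is bounded below, and its infimum $\phi^*$ satisfies*

$$\phi(x)-\phi^*\le K\|\nabla\phi(x)\|,\qquad x\in E,\tag{6}$$

$$\min_{\|x\|\le r}\phi(x)-\phi^*\le e^{-r/K}(\phi(0)-\phi^*),\qquad r\ge0.\tag{7}$$

*Proof* First we show that

$$\phi(0)-\phi(x)\le\tfrac12K\|\nabla\phi(0)\|\qquad\text{whenever }\|x\|\le K.\tag{8}$$

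We may assume that $\Delta:=\phi(0)-\phi(x)$ is positive. Take $w$ from Lemma 1.1 with $T=128m$, so that $\|w\|\le K/4$. Put $o=a=x/2$ and $y=\frac38(x-w)$. If $\langle\omega,y\rangle\ne0$, then (2) gives

$$|\langle\omega,a\rangle|-|\langle\omega,y\rangle|\ge\tfrac18|\langle\omega,x\rangle|>16m.$$

So Lemma 3.2 applies, and its maximum equals $\phi(0)$. Together with convexity, it gives

$$\phi(0)-\phi(o-y)\ge\tfrac78\big(\phi(0)-\phi(o)\big)\ge\tfrac7{16}\Delta.$$

On the other hand, $o-y=\frac18x+\frac38w$ has norm at most $\frac7{32}K$. By convexity, the left-hand side is at most $\frac7{32}K\|\nabla\phi(0)\|$. This proves (8). By translation, (8) holds with any base point in place of $0$.

Next, if $x'$ minimizes $\phi$ over the closed ball of radius $s$ about $x$, then

$$s\|\nabla\phi(x')\|\le\phi(x)-\phi(x').\tag{9}$$

Indeed, either $\nabla\phi(x')=0$, or $x-x'=s\nabla\phi(x')/\|\nabla\phi(x')\|$ and (9) is the gradient inequality at $x'$.

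To prove (6), let $x_0=x$, and let $x_{j+1}$ minimize $\phi$ over the ball of radius $K$ about $x_j$. Write $G_j=\|\nabla\phi(x_j)\|$. By (8) and (9),

$$KG_{j+1}\le\phi(x_j)-\phi(x_{j+1})\le\tfrac12KG_j.$$

Hence $G_j\le2^{-j}G_0$, and summing gives $\phi(x)-\phi(x_j)\le KG_0$. For any $z\in E$,

$$\phi(z)\ge\phi(x_j)-G_j\|z-x_j\|\ge\phi(x)-KG_0-2^{-j}G_0(\|z-x\|+jK).$$

Letting $j\to\infty$ shows that $\phi$ is bounded below and proves (6).

Finally, (6) and (9) give $(1+s/K)(\phi(x')-\phi^*)\le\phi(x)-\phi^*$. Apply this $N$ times with $s=r/N$, starting at $0$, and let $N\to\infty$. This proves (7). ∎

By definition, a convex function satisfies inequality (10) below at a point at distance $(1-\varepsilon)\operatorname{dist}(P,Q)$ from $P$. Our main theorem shows that, for polynomials, the dependence on $\operatorname{dist}(P,Q)$ can be removed.

**Theorem 3.1** *Let $M$ be a matrix manifold and $d\ge1$. Let $m$ and $\gamma$ be given by (1) for $\Omega=\Omega_d$, and let $K\ge512\,m/\gamma$. Then the following statements hold:*

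*(i) Every convex polynomial $f$ of degree at most $d$ is bounded below, and*
$$f(P)-\inf_Mf\le K\|\operatorname{grad}f(P)\|\qquad\text{for all }P\in M.$$

*(ii) For all $P,Q\in M$ and $\varepsilon\in(0,1)$, there is a point $X\in M$ with $\operatorname{dist}(P,X)\le K\log(1/\varepsilon)$ such that*
$$f(X)\le\varepsilon f(P)+(1-\varepsilon)f(Q)\tag{10}$$
*holds simultaneously for all convex polynomials $f$ of degree at most $d$.*

*Proof* Given $P,Q$, choose a flat with $\iota(0)=P$ and $\iota(z)=Q$. By (4), Proposition 3.2 applies to $f\circ\iota$ for every convex $f$ of degree at most $d$.

Proof of item (i): Since $\iota$ is isometric, (6) gives
$$f(P)-f(Q)\le K\|\nabla(f\circ\iota)(0)\|\le K\|\operatorname{grad}f(P)\|.$$
The point $Q$ is arbitrary, so the claim follows.

Proof of item (ii): Let $D\subset E$ be the closed ball of radius $K\log(1/\varepsilon)$ about $0$, and put
$$\hat f(x)=f(\iota(x))-\varepsilon f(P)-(1-\varepsilon)f(Q).$$
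By (7), $\min_D\hat f\le0$. Let $f_1,\dots,f_k$ be convex of degree at most $d$. Their convex combinations are of the same kind, and $f\mapsto\hat f$ is linear. With $\lambda$ ranging over the unit simplex, the minimax theorem gives
$$\min_{x\in D}\max_i\hat f_i(x)=\max_\lambda\min_{x\in D}\sum_i\lambda_i\hat f_i(x)\le0.$$
So the compact sets $\{x\in D:\hat f(x)\le0\}$ have the finite intersection property. They have a common point $x$, and we take $X=\iota(x)$. ∎

Next we estimate $K$ for quadratic functions. Similar margin bounds, based on total unimodularity, appear in [2, Sect. 6].

**Lemma 3.3** *If $M\subset\mathbb P^n$ is classical and $d=2$, then $m\le4n^2$ and $\gamma\ge1/(4n^{5/2})$. Consequently, Theorem 3.1 holds with $K=2^{13}n^{9/2}$.*

*Proof* There are $2n^2+2n\le4n^2$ nonzero vectors $\alpha\in\mathbb Z^n$ with $\sum|\alpha_i|\le2$.

Let $\Gamma\subset\Omega_2$ be nonempty with $0\notin\operatorname{conv}\Gamma$, and let $v$ be the point of $\operatorname{conv}\Gamma$ nearest to $0$. Write $v$ as a convex combination, with positive coefficients, of a subset $\Gamma'$. Then $\langle\omega,v\rangle=\|v\|^2$ on $\Gamma'$. Hence the system

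$$u\in E,\qquad\langle\omega,u\rangle=1\quad(\omega\in\Gamma')\tag{11}$$

is consistent. Each solution satisfies $\langle v,u\rangle=1$, so $\|v\|\ge1/\|u\|$. It remains to find a solution with all $|u_i|\le4n^2$.

Apart from the possible equation $\sum u_i=0$, system (11) consists of equations $\langle\alpha,u\rangle=b$ with $\alpha\in\mathbb Z^n$, $\sum|\alpha_i|\le2$ and $b\in\{0,1\}$. Form a graph by joining two indices when they occur in one such equation. On each connected component, the equations of a spanning tree give $u_i=\pm t+k_i$, with one parameter $t$ and $|k_i|\le n-1$. Each remaining equation on that component reads $at=b'$, with $a\in\mathbb Z$ and $|b'|\le2n-1$. So either $t$ is free, or it is determined and $|t|\le2n-1$. Setting the free parameters to zero gives $|u_i|\le3n$.

Suppose the equation $\sum u_i=0$ is present and violated. By consistency, some free parameter has a nonzero integer coefficient in it. Giving that parameter a suitable value of modulus at most $3n^2$ satisfies the equation, and then $|u_i|\le3n^2+n\le4n^2$. ∎

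We now turn to the program

$$f^*=\inf\{f_0(X):\ X\in M,\ f_1(X)\le0,\dots,f_k(X)\le0\},\tag{12}$$

where $f^*=+\infty$ if there is no feasible point.

**Theorem 3.2** *Let $M\subset\mathbb P^n$ be a classical matrix manifold of dimension at least two, given by a basis of $\mathfrak p$. Let $f_0,\dots,f_k$ be convex quadratic functions on $M$, each given by coefficients whose absolute values sum to at most $\beta\ge1$. Let $\varepsilon\in(0,1)$. A deterministic algorithm either reports correctly that (12) is infeasible, or returns $X\in M$ with*

$$f_0(X)\le f^*+\varepsilon,\qquad f_i(X)\le\varepsilon\quad(1\le i\le k).$$

*It uses a number of real operations polynomial in $n$, $k$ and $\log(2\beta/\varepsilon)$.*

*Proof* On the ball of radius $r$ about $I$, the entries of $X^{\pm1}$ are bounded by $e^r$. So are their derivatives along curves of unit speed. Hence $|f_i|\le\beta e^{2r}$ on this ball, and $\|\operatorname{grad}f_i\|\le2\beta e^{2r}$. Taking $r=0$ and $K=2^{13}n^{9/2}$, Theorem 3.1(i) gives $f_i(I)-\inf f_i\le2\beta K$.

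Put $\theta=\varepsilon/(8\beta K)$ and $r=\lceil K\log(1/\theta)\rceil$. Let $\mathcal B$ be the closed ball of radius $r$ about $I$. By Theorem 3.1(ii), for every $Q\in M$ there is $X\in\mathcal B$ with

$$f_i(X)\le f_i(Q)+\theta\big(f_i(I)-f_i(Q)\big)\le f_i(Q)+\varepsilon/4,\qquad0\le i\le k.\tag{13}$$

Put $V=9^r\beta$ and $F_v=\max\{f_0-v,f_1,\dots,f_k\}$ for $v\in\mathbb R$. The function $F_v$ is convex and $2V$-Lipschitz on $\mathcal B$. If (12) is feasible, then (13) gives $\min_{\mathcal B}F_v\le\varepsilon/4$ for all $v\ge f^*$. The same holds for $v=V$, because $|f_0|\le V$ on $\mathcal B$.

For a given $v$, use Theorem 2.1 to minimize $F_v$ on $\mathcal B$ with error $\varepsilon/4$. Accept $v$ if the returned point satisfies $F_v\le\varepsilon/2$, and reject it otherwise. Every rejected $v$ is smaller than $f^*$, and $-V-1$ is always rejected.

If $V$ is rejected, the program is infeasible. Otherwise, bisection on $[-V-1,V]$ finds a rejected $v_-$ and an accepted $v_+\le v_-+\varepsilon/2$. The point returned for $v_+$ satisfies $f_0\le v_-+\varepsilon\le f^*+\varepsilon$, and $f_i\le\varepsilon/2$ for $i\ge1$.

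The radius $r$, the number of bisection steps, and $\log(2/\delta)$ for $\delta=\varepsilon/(8Vr)$ are polynomial in $n$ and $\log(2\beta/\varepsilon)$. A subgradient of $F_v$ at $X$ is obtained by projecting the gradient in $\mathbb P^n$ of an active $f_i$ onto $T_XM=X^{1/2}\mathfrak pX^{1/2}$. This takes $\operatorname{poly}(n,k)$ real operations. ∎

The following examples show the limits of these bounds. The functions in (ii) and (iii) are convex because their coefficients on every flat are nonnegative.

**Example 3.2** (i) *The constant in (6), as a function of $m$ and $\gamma$, is optimal up to an absolute factor.* On $E=\mathbb R$, let
$$\phi(t)=\int_t^\infty(s-t)e^{-s}(1-e^{-s/N})^{2k}\,ds.$$
This function is convex with infimum $0$. It lies in $\mathcal E(\Omega)$ for $\Omega=\{\pm(1+j/N):0\le j\le2k\}$, so $m=4k+2$ and $\gamma=1$. As $N\to\infty$, the ratio $\phi(0)/|\phi'(0)|$ tends to $(2k+1)!/(2k)!=m/2$. Other values of $\gamma$ follow by scaling $t$.

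(ii) *For quadratic functions on $\mathbb P^n$, Theorem 3.1(i) requires $K\ge n^{3/2}/\sqrt3$.* Put $\lambda_i=\sum_{j=i+1}^nj$ and
$$f(X)=\lambda_0(X^{-1})_{11}+\sum_{i=1}^{n-1}\lambda_iX_{ii}(X^{-1})_{i+1,i+1}.$$
Then $f(I)=\sum j^2$ and $\operatorname{grad}f(I)=-\operatorname{diag}(1,\dots,n)$. Moreover, $f\to0$ along $\operatorname{diag}(t,t^2,\dots,t^n)$ as $t\to\infty$.

(iii) *In degree three, approximate solutions can be exponentially far away.* This phenomenon is known for tensor scaling [6], and Khachiyan's construction gives a short example on $\mathbb P^n$. Let
$$f(X)=(X^{-1})_{11}+\sum_{i=1}^{n-1}X_{ii}^2(X^{-1})_{i+1,i+1}.$$
Then $f\to0$ along $\operatorname{diag}(t,t^3,t^7,\dots)$. Since $X_{ii}(X^{-1})_{ii}\ge1$, the inequality $f(X)\le1/2$ forces $X_{11}\ge2$ and $X_{i+1,i+1}\ge2X_{ii}^2$. Hence $\operatorname{dist}(I,X)\ge(2^n-1)\log2$.

We end by returning to positive maps, for which an exact question can be decided. A positive map $\Phi$ is *rank non-decreasing* if $\operatorname{rank}\Phi(A)\ge\operatorname{rank}A$ for all positive semidefinite $A$. Its *capacity* is $\operatorname{cap}\Phi=\inf\{\det\Phi(X):X\in\mathbb P^n_1\}$. Define

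$$f_\Phi(X,Y)=\operatorname{tr}(Y\Phi(X))\quad\text{on}\quad M=\{X\oplus Y:\ X,Y\in\mathbb P^n,\ \det X\det Y=1\}.$$

The manifold $M\subset\mathbb P^{2n}$ is classical. The function $f_\Phi$ is quadratic, and it is convex because its coefficients on flats are nonnegative. It is unchanged under $(X,Y)\mapsto(tX,Y/t)$, so its infimum $c(\Phi)$ may be taken over $\det X=\det Y=1$. Minimizing over $Y$ gives $c(\Phi)=n(\operatorname{cap}\Phi)^{1/n}$.

Put $S_{ij}=(e_ie_j^\top+e_je_i^\top)/2$ and $q_{ijkl}=\operatorname{tr}(S_{kl}\Phi(S_{ij}))$. We call $\Phi$ *integral* if the array $q$ has integer entries. Item (i) below is due to Gurvits [8]; we include a proof for the real case.

**Lemma 3.4** *Let $\Phi:\mathcal S^n\to\mathcal S^n$ be positive. Then the following statements hold:*

*(i) $c(\Phi)>0$ if and only if $\Phi$ is rank non-decreasing.*

*(ii) If $\Phi$ is integral and $c(\Phi)>0$, then $c(\Phi)\ge n^{-4}$.*

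*Proof* Proof of item (i): Suppose $\operatorname{rank}\Phi(A)<\operatorname{rank}A$ for a positive semidefinite $A$. Let $U$ and $W$ be the orthogonal projections onto the range of $A$ and the kernel of $\Phi(A)$. Then $\operatorname{tr}(W\Phi(U))=0$ and $\operatorname{rank}U+\operatorname{rank}W\ge n+1$. For $X=I+tU$ and $Y=I+tW$, as $t\to\infty$,
$$\operatorname{tr}(Y\Phi(X))/(\det X\det Y)^{1/n}=O(t^{-1/n}).$$
Hence $c(\Phi)=0$.

Conversely, let $\Phi$ be rank non-decreasing. For orthonormal bases $(u_i)$ and $(v_j)$, put $a_{ij}=v_j^\top\Phi(u_iu_i^\top)v_j\ge0$. If $a_{ij}=0$ on $\mathcal I\times\mathcal J$, then $\Phi(\sum_{i\in\mathcal I}u_iu_i^\top)$ annihilates $v_j$ for $j\in\mathcal J$. So $|\mathcal I|+|\mathcal J|\le n$. By the Frobenius–König theorem, the maximum of $\prod_ia_{i\sigma(i)}$ over permutations $\sigma$ is positive. By compactness, it is at least some $\delta>0$ independent of the bases. Taking eigenbases of $X$ and $Y$, the arithmetic–geometric mean inequality gives $f_\Phi\ge n\delta^{1/n}$ on $M$.

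Proof of item (ii): Let $g,h\in SL_n(\mathbb R)$. The map $\Psi(A)=h^\top\Phi(gAg^\top)h$ is positive, its array is $q'=q\cdot(g,h)$, and

$$f_\Phi(gg^\top,hh^\top)=\operatorname{tr}\Psi(I)=\sum_{i,k}q'_{iikk}\le n\|q'\|.$$

So $\|q'\|\ge c(\Phi)/n>0$ for all $g,h$, and Lemma 1.2 gives $\|q'\|\ge n^{-2}$.

Positivity also gives a reverse inequality. If $A,B\in\mathcal S^n$ have eigenvalues in $[-1,1]$, then

$$0\le\operatorname{tr}\big((I+B)\Psi(I+A)\big)+\operatorname{tr}\big((I-B)\Psi(I-A)\big)=2\operatorname{tr}\Psi(I)+2\operatorname{tr}(B\Psi(A)).$$

Taking $A=\pm S_{ij}$ and $B=S_{kl}$ gives $|q'_{ijkl}|\le\operatorname{tr}\Psi(I)$. Therefore $n^{-2}\le\|q'\|\le n^2f_\Phi(gg^\top,hh^\top)$. ∎

**Theorem 3.3** *Let $\Phi:\mathcal S^n\to\mathcal S^n$ be a rational linear map that is known to be positive. Then the following statements hold:*

*(i) Whether $\Phi$ is rank non-decreasing can be decided in deterministic polynomial time in the Turing model.*

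*(ii) For $\varepsilon\in(0,1)$, the capacity of $\Phi$ can be computed within a factor $1+\varepsilon$, with a number of real operations polynomial in the bit size of $\Phi$ and $\log(1/\varepsilon)$.*

*Proof* We may assume that $n\ge2$ and, after clearing denominators, that $\Phi$ is integral.

Proof of item (i): Put $K=2^{13}(2n)^5$ and $\eta=1/(3nK)$. The algorithm keeps $g,h\in SL_n(\mathbb Q)$, starting from $g=h=I$. Let $\varphi=f_\Phi(gg^\top,hh^\top)$. If $\varphi<n^{-4}$, it answers "no", which is correct by Lemma 3.4. Otherwise it forms

$$R_1=g^\top\Phi^*(hh^\top)g/\varphi,\qquad R_2=h^\top\Phi(gg^\top)h/\varphi,$$

where $\Phi^*$ is the adjoint. Both matrices are positive semidefinite with trace one. Replacing $g$ by $gG$ multiplies $\varphi$ by $\operatorname{tr}(R_1GG^\top)$, and likewise for $h$ and $R_2$. For $R\in\{R_1,R_2\}$ and $i\ne j$, there are two kinds of moves.

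- If $|R_{ij}|\ge\eta$, take $G=I-\eta\operatorname{sign}(R_{ij})e_ie_j^\top$. The factor is $1-2\eta|R_{ij}|+\eta^2R_{ii}\le1-\eta^2$.
- If $R_{ii}-R_{jj}\ge2\eta$, take $G$ diagonal with $G_{ii}=(1+\eta)^{-1}$, $G_{jj}=1+\eta$ and the other diagonal entries one. The factor is at most $1-2\eta(R_{ii}-R_{jj})+3\eta^2\le1-\eta^2$.

If a move is available, the algorithm makes it and repeats. If none is available, all entries of $R_1-I/n$ and $R_2-I/n$ have modulus at most $2\eta$. At the current point we then have

$$\|\operatorname{grad}f_\Phi\|=\varphi\big(\|R_1-I/n\|^2+\|R_2-I/n\|^2\big)^{1/2}\le2\sqrt2\,n\eta\varphi<\varphi/K.$$

By Theorem 3.1(i) and Lemma 3.3, $c(\Phi)>0$, and the algorithm answers "yes".

There are at most $1+\eta^{-2}\log(1+n^4\operatorname{tr}\Phi(I))$ moves. The matrices $G$ have entries bounded by $2$, with a common denominator of $O(\log n)$ bits. So all the rational numbers involved have polynomial bit size.

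Proof of item (ii): If the answer in (i) is "no", the capacity is zero. Otherwise $c(\Phi)\ge n^{-4}$. Theorem 3.2, with no constraints and error $\varepsilon/(2n^5)$, then gives $c(\Phi)$ within a factor $1+\varepsilon/(2n)$. This gives $\operatorname{cap}\Phi=(c(\Phi)/n)^n$ within a factor $1+\varepsilon$. ∎

**Remark 3.1** Item (i) also covers positive maps $\Phi$ on Hermitian matrices. Let $\rho$ be the standard embedding of the Hermitian $n\times n$ matrices into $\mathcal S^{2n}$, and let $J$ represent multiplication by the imaginary unit. Put $\pi(A)=\rho^{-1}\big((A+JAJ^\top)/2\big)$. The embedding $\rho$ doubles ranks, $\pi\circ\rho$ is the identity, and $2\operatorname{rank}\pi(A)\ge\operatorname{rank}A$ for positive semidefinite $A$. Hence the positive map $\rho\circ\Phi\circ\pi$ is rank non-decreasing exactly when $\Phi$ is.

## 4 Final Remarks

On the classical matrix manifolds, convex quadratic programs have approximate solutions at polynomial distance from the identity, whatever the number of constraints. This fails for quadratic constraints in Euclidean space, and for cubic functions on $\mathbb P^n$. The proof of Theorem 3.1 uses only the restrictions of the functions to flats. It therefore applies also to the hyperboloid model of [5], with geodesics as flats, and gives $K=1024\,d$ in every dimension.

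Several questions remain open. Theorem 3.2 counts real operations, as [11] does; a Turing-model version would need a rounding analysis of that method, which we have not carried out. The theorem also allows a constraint violation of $\varepsilon$, so it does not decide exact feasibility. Finally, the best constant $K$ for quadratic functions on $\mathbb P^n$ is of order at least $n^{3/2}$ by Example 3.2, and we do not know whether this order is attained.
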